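# A Roughness Threshold for Continuous Optimization via Simulation under Scale-Mixture Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Hong, Jiang and Shen prove that their Gaussian process based search algorithm, GPS-C, converges when the prior correlation function $\rho$ has a logarithmic modulus of continuity. They obtain a polynomial rate only for smooth priors. We study how far smoothness can be weakened, using an explicit family of stationary priors on $[0,1]^d$ that satisfy their convergence assumption. For the members with $1-\rho(\delta)=\exp\{-\Theta(\log^\beta(1/|\delta|))\}$, $0<\beta<1$, a polynomial rate in probability is attainable if and only if $\beta>1/4$. Above this threshold, a beam search tuned to the prior and the budget $n$ attains $n^{-1/2+o(1)}$ in every fixed dimension. At or below it, no algorithm has a polynomial rate, even without noise, and we determine the logarithm of the optimal error up to a constant factor. For the members with $1-\rho(\delta)\asymp|\log|\delta||^{-1-\epsilon}$, the best optimality gap is $(\log n)^{-2-3\epsilon/2}$ up to a power of $\log\log n$. With exact sampling, the GPS-C estimate of the optimal value has no polynomial rate for any member of the family.

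KEYWORDS: continuous optimization via simulation; Gaussian processes; lower bounds; beam search; rate of convergence.

## 1 Introduction

In continuous optimization via simulation (COvS), one maximizes an unknown function from $n$ noisy evaluations. Wang et al. (2021) model the function as a sample path of a stationary Gaussian process and analyze a random search algorithm called GPS-C. They prove global convergence under their Assumption 3, whose only quantitative smoothness requirement is
$$1-\rho(\delta)\le C\,|\log|\delta||^{-1-\epsilon}\quad\text{for small }\delta. \tag{1}$$
For the Gaussian correlation function, they show that the estimated optimal value converges at rate $\tilde O_p(n^{-1/(d+2)})$. The journal version (Wang et al. 2025) extends the rate analysis to continuously differentiable sample paths. A wide range of priors lies between these assumptions. We ask how much of that range admits a polynomial rate, for any algorithm.

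Two lines of work bear on this question. The first concerns optimization under a Gaussian process prior. Srinivas et al. (2010) and Scarlett (2018) treat differentiable sample paths. Grünewälder et al. (2010) give noise-free bounds over Hölder classes of covariance functions, with exponents that depend on $d$. For Brownian motion on an interval, Grill et al. (2018) treat exact observations, and Wang, Tan and Scarlett (2020) obtain the noisy rate $n^{-1/2}$ up to logarithms. All of these priors have Hölder sample paths. We know of no matching upper and lower rates below Hölder regularity.

The second line concerns search in random trees. Keeping only $N$ particles slows a branching random walk by order $(\log N)^{-2}$ (Brunet and Derrida 1997, Bérard and Gouéré 2010), and Pemantle (2009) proves a related lower bound for all search algorithms. Decreasing variances produce a correction of order $T^{1/3}$ to the maximum at depth $T$ (Fang and Zeitouni 2012, Maillard and Zeitouni 2016). Addario-Berry and Maillard (2020) identify the first-order hardness threshold for Gaussian trees. Legrand and Maillard (2024) find the value reached by beam search to second order, with a transition at $\log N\approx T^{1/3}$.

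These tree results suggest our exponents, but they do not apply directly. A stationary process has no tree structure, and an algorithm observes only the sum of all its scales. Moreover, a second-order loss at a coarse scale would exceed the whole error that we allow. We therefore have to track the exact optimal solution through all coarse scales.

In this paper we construct a family of priors indexed by a roughness parameter $\beta\in[0,1)$. For $\beta>0$ they satisfy $1-\rho(\delta)=\exp\{-\Theta(\log^\beta(1/|\delta|))\}$. For $\beta=0$ the two sides of (1) have the same order. The table summarizes our results for this family under Gaussian noise. Its middle column refers to the larger of the optimality gap and the error in the optimal value.

| Prior | Best possible error, in probability | Lower bound on the GPS-C value error (exact sampling) |
|---|---|---|
| $1/4<\beta<1$ | $n^{-1/2+o(1)}$ | $\exp\{-C(\log n)^\beta\}$ |
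| $0<\beta\le1/4$ | $\exp\{-\Theta([\log^3n/(\log\log n)^2]^{\beta/(1-\beta)})\}$ | $\exp\{-C(\log n)^\beta\}$ |
| $\beta=0$ | $(\log n)^{-2-3\epsilon/2+o(1)}$ | $c(\log n)^{-2-\epsilon/2}$ |

Thus neither differentiability nor Hölder continuity is needed for a nearly parametric rate. On the other hand, no algorithm has a polynomial rate under (1) alone.

The threshold comes from two costs. To resolve the objective at spatial scale $2^{-T}$, one needs about $\exp(cT^\beta)$ observations per region. To avoid losing the optimal solution on the way, one must keep about $\exp\{cT^{(1-\beta)/3}(\log T)^{2/3}\}$ regions under consideration. The second cost is negligible exactly when $\beta>1/4$. We establish it from both sides by applying one Cameron–Martin shift in opposite directions.

The results have some limits. The upper bounds hold for our family, and we do not claim them for every covariance function with the same modulus. The algorithm uses the budget and the prior parameters, and constants depend on $d$. For $\beta=0$, a power of $\log\log n$ separates our bounds.

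Section 2 describes the priors and the algorithm. Section 3 studies the optimal solution across scales, and Section 4 derives the rates. Section 5 concludes, and the Appendix contains the technical proofs.

## 2 The Problem and the Algorithm

Let $\mathcal X=[0,1]^d$, and let $|\cdot|$ be the maximum norm. An *algorithm* chooses $x_1,\dots,x_n\in\mathcal X$ sequentially, using past observations and independent randomness. It observes $g(x_i)$ plus independent $\mathcal N(0,\lambda^2)$ noise, where $\lambda\ge0$ is fixed. It then reports a solution $\hat x_n$ and a value $\hat g_n$. The algorithm may depend on $n$ and on the prior. With $g^*=\max_{\mathcal X}g$, its errors are
$$R_n=g^*-g(\hat x_n),\qquad E_n=|\hat g_n-g^*|.$$
The second is the criterion of Wang et al. (2021). As in that paper, probabilities include the randomness of $g$.

### 2.1 A Family of Gaussian Processes

Fix a smooth function $\varphi\ge0$ that is supported in $[-\frac12,\frac12]^d$, is even in each coordinate, and has $\int\varphi^2=1$. Suppose that $\kappa=\varphi*\varphi$ is nonincreasing in the absolute value of each coordinate. A product of even unimodal bump functions has these properties.

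**Assumption 1.** Let $\beta\in[0,1)$ and $\theta>0$, with $\theta=1+\epsilon/2>1$ if $\beta=0$. Put
$$r_t=\theta(1+t)^{\beta-1},\qquad \sigma_t=\exp\Big\{-\int_0^tr_s\,ds\Big\}.$$
The objective $g$ is a centered Gaussian process with covariance function
$$k_0(x,y)=\int_0^\infty\sigma_s^2\,\kappa(2^s(x-y))\,ds .$$

Assumption 1 is in force throughout. Positive constants $c,C$ may depend on the model and change from line to line. Numbered constants are fixed. Let $\gamma=\sqrt{2d\log2}>1$, so that $e^{\gamma^2t/2}=2^{dt}$, and define
$$L_t=r_t^{-1/3},\qquad m_t=\gamma\int_t^\infty\sigma_s\,ds,\qquad v_t=\int_t^\infty\sigma_s^2\,ds .$$
Notice that $L_t\asymp t^{(1-\beta)/3}$. By l'Hôpital's rule, for large $t$,
$$m_t\asymp\sigma_tL_t^3,\quad v_t\asymp\sigma_t^2L_t^3,\quad\int_t^\infty\frac{\sigma_s}{L_s^2}\,ds\le C\sigma_tL_t,\quad\int_t^\infty|\sigma_s'|\log(2+s)\,ds\le C\sigma_t\log t. \tag{2}$$
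Both $\sigma$ and $r$ change by bounded factors on $[t,t+CL_t^3]$. They change by factors $1+o(1)$ within distance $o(L_t^3)$ of $t$.

Let $\rho(x-y)=k_0(x,y)/v_0$. For $|\delta|=2^{-t}$, the bound $1-\kappa(z)\le C|z|^2$ gives $v_0(1-\rho(\delta))=v_t+O(\sigma_t^2)$. This yields the moduli stated in Section 1. The function $\rho$ is also compactly supported, and it is even and nonincreasing in each coordinate away from zero. Hence these priors satisfy Assumption 3 of Wang et al. (2021), with "decreasing" read in the weak sense.

We use the standard white-noise construction of star-scale invariant fields (see Allez et al. 2013 for these fields). For a white noise $\mathcal W$ on $[0,\infty)\times\mathbb R^d$, set
$$X_t(x)=\int_0^t\!\!\int2^{ds/2}\varphi(2^s(x-z))\,\mathcal W(ds,dz),\qquad g_t(x)=\int_0^t\sigma_s\,dX_s(x),\qquad g=g_\infty .$$
Let $\mathcal F_t$ be generated by $\mathcal W$ up to time $t$. Each $X_\cdot(x)$ is a standard Brownian motion, and the field has two further properties.

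* **Scaling.** The field $(X_{t+s}-X_t)(x_0+2^{-t}x)$ is a copy of $X_s(x)$, independent of $\mathcal F_t$.
* **Finite range.** The increments after time $t$ on sets at mutual distance at least $2^{-t}$ are independent.

Integration by parts gives
$$g_{t'}-g_t=\sigma_{t'}(X_{t'}-X_t)+\int_t^{t'}|\sigma_s'|\,(X_s-X_t)\,ds. \tag{3}$$
The weights in (3) are positive and have total mass $\sigma_t$. Replacing $X_s-X_t$ by $\gamma(s-t)$ gives $m_t-m_{t'}$.

By Lemma 2 below, $\max_{\mathcal X}|X_s|=O(s)$ almost surely. So $g_t\to g$ uniformly, $g$ is continuous, and (3) holds for $t'=\infty$ without its first term. A continuous Gaussian process on a compact set, with $\operatorname{Var}(g(x)-g(y))>0$ for $x\ne y$, almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). We denote the maximizer on $\mathcal X$ by $x^*$.

### 2.2 The Beam Search Algorithm

A *level-$k$ cell* is a closed dyadic subcube of $\mathcal X$ with side $2^{-k}$. Write $\operatorname{av}_Q f$ for the average of $f$ over a cell $Q$, and put $\bar g(Q)=\operatorname{av}_Qg$. Let $Q_0^*\supset Q_1^*\supset\cdots$ be cells of levels $0,1,\dots$ that contain $x^*$. The following algorithm is a standard beam search over nested partitions (compare Shi and Ólafsson 2000).

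**Step 0 (Initialization).** Choose a width $N$, a sample size $M$ and a final level $T$. Keep the single cell $\mathcal X$.

**Step 1 (Sampling).** In each child of a kept cell, draw $M$ uniform points and observe each once. The *score* of the child is the mean of these observations.

**Step 2 (Selection).** Keep the $N$ children with the highest scores, or all of them if there are fewer.

**Step 3 (Stopping).** If the level is below $T$, return to Step 1. Otherwise, report the highest score as $\hat g_n$, and report a uniform point of the corresponding cell as $\hat x_n$.

The algorithm uses at most $2^dTNM$ observations.

## 3 The Optimal Solution across Scales

The scales finer than $k$ can add about $m_k$ to the objective. We therefore define the *lag*
$$u_k(x)=g(x)-g_k(x)-m_k,\qquad u_k=u_k(x^*).$$
A large lag $u_k$ means that $x^*$ looks poor at level $k$ and catches up later. In this section we show that the large values of $u_k$ have order $\psi_k$, where
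$$H_k=L_k\,\big(17(3d+4)\log k\big)^{2/3},\qquad\psi_k=\sigma_kH_k .$$
The analysis has three steps. We first bound the growth of the maximum. We then relate the lag to the rank of $Q_k^*$ and to nearby competitors. Finally, we bound the lag from both sides.

### 3.1 The Growth of the Maximum

The next three lemmas use standard moment methods, and their proofs are in the Appendix. Lipschitz constants are taken on $\mathcal X$.

**Lemma 1.** *For integers $k\ge1$ and $z\ge1$, each of the inequalities*
$$\sup_{s\le k}\operatorname{Lip}(X_s)\le z2^k,\qquad\sup_{s\le k}\operatorname{Lip}(g_s)\le z\sigma_k2^k$$
*fails with probability at most $C2^{dk}e^{-cz^2}$.*

Let $\mathcal L_k$ be the event that the second inequality holds with $z=k$. Almost surely, $\mathcal L_k$ holds for all large $k$.

**Lemma 2.** *There is a constant $A\ge1$ such that, for $z\ge1$, with probability at least $1-Ce^{-z}$,*
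$$|X_s(x)|\le\gamma s+A\log(2+s)+Az\quad\text{for all }s\ge0,\ x\in\mathcal X.$$

For a level-$k$ cell $Q$, put $V(Q)=\max_Q(g-g_k)$. Lemma 2, scaling, (2) and (3) give, for large $k$,
$$\mathbb P\{V(Q)>m_k+C_0\sigma_k(\log k+z)\}\le Ce^{-z}. \tag{4}$$

**Lemma 3.** *For large $L$ there is an integer $K(L)\in[L^3,2L^3]$ with the following property. With probability at least $1-Ce^{-L}$, there is a level-$K(L)$ cell on which $X_s\ge\gamma s-CL$ for all $s\le K(L)$.*

**Proposition 1.** *Almost surely, for all large integers $t$,*
$$g^*\ge\max_{\mathcal X}g_t+m_t-C\sigma_tL_t .$$
*In particular, $u_t\ge-C\sigma_tL_t$.*

*Proof.* Let $t_0=t+\lceil L_t\rceil$, and take a level-$t_0$ cell that contains a maximizer of $g_t$. On $\mathcal L_t$, we have $g_t\ge\max g_t-\sigma_t$ throughout this cell. By Lemma 2, applied conditionally on $\mathcal F_t$, we also have $g_{t_0}-g_t\ge-C\sigma_tL_t$ there, except with probability $Ce^{-L_t}$.

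Put $t_{i+1}=t_i+K(L_{t_i})$, and apply Lemma 3 successively inside the current cell. By (3), this gives nested cells on which
$$g_{t_{i+1}}-g_{t_i}\ge m_{t_i}-m_{t_{i+1}}-C\sigma_{t_i}L_{t_i}.$$
By (2), $\sum_i\sigma_{t_i}L_{t_i}\le C\int_t^\infty\sigma_sL_s^{-2}ds\le C\sigma_tL_t$. Also $m_t-m_{t_0}\le C\sigma_tL_t$. So the common point of the cells has the required value. The total failure probability is at most $\mathbb P(\mathcal L_t^c)+C\sum_{k\ge t}e^{-L_k}$, which is summable in $t$. □

### 3.2 Ranks and Competitors

For a level-$k$ cell $Q$, the average of $\kappa(2^s(x-y))$ over $x,y\in Q$ is at most $\min\{1,C2^{-d(s-k)}\}$. Hence, for $t\le k$,
$$\operatorname{Var}\big(\operatorname{av}_Q(g-g_t)\big)\le C\sigma_t^2(k-t+1). \tag{5}$$

**Lemma 4.** *Almost surely, the following hold for all large $k$.*

*(i) At most $e^{C_1H_k}$ level-$k$ cells satisfy $\bar g(Q)\ge g^*-m_k-4\psi_k$.*

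*(ii) Both $|\bar g(Q_k^*)-g_k(x^*)|$ and $\max_{|y-x^*|\le6\cdot2^{-k}}|g_k(y)-g_k(x^*)|$ are at most $o(1)(|u_k|+\psi_k)$, with a deterministic $o(1)$.*

*Proof.* Write $\sigma=\sigma_k$, $H=H_k$ and $k'=k-\lceil2\log_2k\rceil$. Order the level-$k$ cells as $Q^1,Q^2,\dots$ so that the values $Y_1\ge Y_2\ge\cdots$ of $g_{k'}$ at their centers decrease. This ordering is $\mathcal F_{k'}$-measurable. Let $\Delta_i$ be the larger of $|\bar g(Q^i)-Y_i|$ and the maximum of $|g_k-Y_i|$ within distance $6\cdot2^{-k}$ of $Q^i$.

On $\mathcal L_{k'}$, the field $g_{k'}$ varies by at most $\sigma$ on this neighborhood. The field $g_k-g_{k'}$ has variance at most $C\sigma^2\log k$ and canonical metric at most $C\sigma2^k|x-y|$. Conditionally on $\mathcal F_{k'}$, (5) and the Borell–TIS inequality therefore give
$$\Delta_i\le C\sigma\sqrt{\log k\cdot\log(ik)}\le o(1)\,\sigma\big(\sqrt{H\log i}+H\big), \tag{6}$$
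except with probability $C(ik)^{-2}$. So (6) almost surely holds for all large $k$ and all $i$.

We next claim that, almost surely, for all large $k$ and all $i$,
$$g^*-m_k-Y_i\ge\sigma\big(\tfrac12\sqrt{H\log i}-CH\big). \tag{7}$$
For $i\le e^H$, this follows from Proposition 1 at time $k'$.

For $i>e^H$, at least $i/(2k^2)^d\ge i^{5/6}$ of the first $i$ centers have mutual distances at least $2^{-k'}$. At these centers the increments $g_{k+\lceil H\rceil}-g_{k'}$ are conditionally independent centered normal variables, with variance at least $\sigma^2H/4$. Each exceeds $\frac12\sigma\sqrt{H\log i}$ with probability at least $i^{-2/3}$. The probability that none does is at most $\exp(-i^{1/6})$, which is summable over $i>e^{H_k}$ and $k$. Proposition 1 at time $k+\lceil H\rceil$ now gives (7).

If $Q^i$ satisfies the inequality in (i), then the left side of (7) is at most $4\psi_k+\Delta_i$. With (6), this forces $\log i\le C_1H$.

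If $Q^i=Q_k^*$, then the left side of (7) is at most $u_k+\Delta_i$. So (6) and (7) give $\Delta_i\le o(1)(|u_k|+\Delta_i+\psi_k)$. Both quantities in (ii) are at most $2\Delta_i$, which proves (ii). □

The next lemma says that a lagging optimal solution has no close competitor at the corresponding distance.

**Lemma 5.** *Almost surely, for all large $k$, the inequality $u_k\ge\psi_k/3$ implies*
$$g(y)\le g^*-\psi_k/4\quad\text{whenever }3\cdot2^{-k}\le|y-x^*|\le6\cdot2^{-k}.$$

*Proof.* Divide the level-$k$ cells into $16^d$ classes by their integer coordinates modulo $16$. Fix a class and a vector $e\in\mathbb Z^d$ with $2\le|e|\le7$. For $Q$ in the class, let $A_Q$ be the event that the maximum of $g$ over the union of the class is attained in $Q$. These events are almost surely disjoint.

The cell $Q+2^{-k}e$ is at distance at least $2^{-k}$ from every cell in the class. Hence $V(Q+2^{-k}e)$ is independent of $A_Q$. Sum (4), with $z=2\log k$, over $Q$, over the classes and over $e$. This shows that, except with probability $Ck^{-2}$, every cell $Q_k^*+2^{-k}e$ has $V\le m_k+C\sigma_k\log k$.

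These cells cover the points $y$ in the statement. By the Borel–Cantelli lemma and Lemma 4(ii), for all large $k$,
$$g^*-g(y)\ge u_k-o(1)(|u_k|+\psi_k)-C\sigma_k\log k .$$
The right side is at least $\psi_k/4$ when $u_k\ge\psi_k/3$. □

### 3.3 The Size of the Lag

In tree models the lag resembles a Brownian motion pushed against a wall (Maillard and Zeitouni 2016; see also Ferrari and Spohn 2005). We use that picture only to choose a change of measure.

For integers $i<k<j$, put $\nu_-=v_i-v_k$ and $\nu_+=v_k-v_j$, and define
$$J(x)=\frac{g_j(x)-g_k(x)}{\nu_+}-\frac{g_k(x)-g_i(x)}{\nu_-},\qquad S=\operatorname{Var}J(x)=\frac1{\nu_-}+\frac1{\nu_+}.$$
In terms of the lag,
$$J(x)=\frac{u_k(x)-u_i(x)}{\nu_-}+\frac{u_k(x)-u_j(x)}{\nu_+}+e_-+e_+, \tag{8}$$
where
$$e_-=\frac\gamma{\sigma_k}-\frac{m_i-m_k}{\nu_-},\qquad e_+=\frac{m_k-m_j}{\nu_+}-\frac\gamma{\sigma_k}.$$
The two quotients involving $m$ are $\sigma^2$-weighted averages of the increasing function $\gamma/\sigma_s$. Thus $e_\pm\ge0$. Moreover, on a side of length $D=o(L_k^3)$,
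$$\nu_\pm=(1+o(1))\,\sigma_k^2D,\qquad e_\pm=(1+o(1))\,\frac{\gamma r_kD}{2\sigma_k}. \tag{9}$$

For $a\in\mathbb R$, let $\Theta_a^x$ be the shift of $\mathcal W$ that adds $a\operatorname{Cov}(\xi,J(x))$ to every linear functional $\xi$ of $\mathcal W$. The Cameron–Martin formula states that, for any event $B$,
$$\mathbb P(B)=\mathbb E\big[e^{-aJ(x)-a^2S/2}\,\mathbf 1\{\Theta_a^x\mathcal W\in B\}\big]. \tag{10}$$
The shift adds $a$ to $u_k(x)$, and it leaves $u_l(x)$ unchanged for $l\le i$ and $l\ge j$. It replaces $g$ by $g-af_x$, where
$$f_x(y)=\frac1{\nu_-}\int_i^k\sigma_s^2\kappa(2^s(y-x))\,ds-\frac1{\nu_+}\int_k^j\sigma_s^2\kappa(2^s(y-x))\,ds.$$
Since $\kappa$ is nonincreasing along rays,
$$0\le f_x\le1,\qquad f_x(x)=0,\qquad f_x(y)=0\ \text{ for }|y-x|\ge2^{-i}. \tag{11}$$

**Proposition 2.** *Almost surely, for all large $k$, we have $u_k\le2\psi_k$ and*
$$\bar g(Q_k^*)\ge g^*-m_k-3\psi_k .$$

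*Proof.* Let $D=D_k=\lceil\sqrt{H_k/r_k}\,\rceil$ and $a=\psi_k/8$. Notice that $D=o(L_k^3)$.

*Step 1: A family of unlikely events.* For $k-D\le i<k<j\le k+D$, let $B_{ikj}$ be the event that
$$aJ(x^*)-a^2S/2\ge(3d+4)\log k \tag{12}$$
and
$$g(y)<g^*-a\quad\text{whenever }6\cdot2^{-j}\le|y-x^*|\le3\cdot2^{-i}. \tag{13}$$

Let $Q$ be a cell of level $j+\lceil3\log_2k\rceil$ with center $x$, and consider the event $B_{ikj}\cap\mathcal L_j\cap\{x^*\in Q\}$. On this event, $a|J(x)-J(x^*)|\le CH_kj/k^3\le1$.

On the same event, (11) shows that $g+af_x$ is at least $g^*$ at $x^*$. By (11), (13) and the uniqueness of $x^*$, it is less than $g^*$ at all points with $|y-x^*|\ge6\cdot2^{-j}$. So its maximizers lie within $7\cdot2^{-j}$ of $x$. Formula (10), with $-a$ in place of $a$, gives
$$\mathbb P\big(B_{ikj}\cap\mathcal L_j\cap\{x^*\in Q\}\big)\le e\,k^{-3d-4}\,\mathbb P\{|x^*-x|\le7\cdot2^{-j}\}.$$

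Any point is within $7\cdot2^{-j}$ of at most $Ck^{3d}$ centers. Summing over $Q$ gives $\mathbb P(B_{ikj}\cap\mathcal L_j)\le Ck^{-4}$. There are at most $k^2$ pairs $(i,j)$. Hence, almost surely, no $B_{ikj}$ occurs for large $k$.

*Step 2: A large lag forces one of these events.* Fix a sample path and an integer $k_0$ beyond which Step 1 and Lemma 5 apply. Take $k_1$ so large that $k-D_k\ge k_0$ for $k\ge k_1$, and that the deterministic $o(1)$ terms below are small. Choose $\Lambda\ge0$ so that $\tilde u_l=u_l-\Lambda v_l$ satisfies $\tilde u_l\le\psi_l$ for $k_0\le l\le k_1$.

Suppose that $\tilde u_l>\psi_l$ for some $l\ge k_0$. Since $\tilde u_l-\psi_l\to0$, this sequence attains a positive maximum at some $k>k_1$. Then
$$\tilde u_k>\psi_k,\qquad\tilde u_l\le\tilde u_k+o(\psi_k)\quad\text{for }|l-k|\le D .$$
Let $j$ be the first integer after $k$ at which either $\tilde u_j\le\psi_k/2$ or $j=k+D$. Define $i<k$ in the same way.

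For $i<l<j$ we have $u_l\ge\tilde u_l>\psi_k/2\ge\psi_l/3$. The annuli of Lemma 5 for these $l$ cover the region in (13), so (13) holds.

The terms involving $\Lambda$ cancel in (8), so we may replace $u$ there by $\tilde u$. The contribution of the side $[k,j]$ to $aJ(x^*)-a^2S/2$ is then
$$a\Big(\frac{\tilde u_k-\tilde u_j-a/2}{\nu_+}+e_+\Big).$$
There are two cases.

* If $\tilde u_j\le\psi_k/2$, the numerator is at least $7\psi_k/16$. Also $\nu_+\le(1+o(1))\sigma_k^2D$ and $e_+\ge0$.
* Otherwise $j=k+D$, and the numerator is at least $-(\frac1{16}+o(1))\psi_k$. By (9) and $r_kD^2\ge H_k$, we have $e_+\ge(\frac12-o(1))H_k/(\sigma_kD)$.

In both cases the contribution is at least $(\frac7{128}-o(1))H_k^2/D$. The same bound holds for the side $[i,k]$. The total is therefore at least
$$\frac{H_k^2}{16D}\ge\frac1{17}\Big(\frac{H_k}{L_k}\Big)^{3/2}=(3d+4)\log k .$$
So (12) holds and $B_{ikj}$ occurs, which is a contradiction.

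We conclude that $u_l\le\psi_l+\Lambda v_l$ for all $l\ge k_0$. By (2), $v_l=o(\psi_l)$, and the first claim follows. The second follows from Lemma 4(ii) and the lower bound on $u_k$ in Proposition 1. □

The opposite shift shows that lags of this order do occur.

**Proposition 3.** *There is a constant $c_1>0$ such that, as $T\to\infty$,*
$$\mathbb P\{u_k\ge c_1H_T\sigma_k\text{ for some integer }k\in[T,2T]\}\to1 .$$

*Proof.* Let $U=c_1H_T$ and $D=\lceil\sqrt{U/r_T}\,\rceil$. Since $D\le CT^{2/3}(\log T)^{1/3}$, the interval $[T,2T]$ contains at least $T^{1/4}$ windows $[k-D,k+D]$ with integer centers and disjoint interiors.

Fix a finite set $Z\subset\mathcal X$, and let $x^Z$ be the maximizer of $g$ on $Z$. For $x\in Z$ and a window center $k$, define the following events, where $l$ ranges over the integers in $[T,2T]$:
$$A_x=\{x^Z=x,\ |u_l(x)|<U\sigma_l\text{ for all }l\},$$
$$A_{x,k}=\{x^Z=x,\ u_k(x)>U\sigma_k,\ |u_l(x)|<U\sigma_l\text{ whenever }|l-k|\ge D\}.$$
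The events $A_{x,k}$ are disjoint over all pairs $(x,k)$.

Take $i=k-D$, $j=k+D$ and $a=3U\sigma_k$. By (11), the shift $\Theta_a^x$ keeps $g(x)$ fixed and raises no other value of $g$. It therefore maps $A_x$ into $A_{x,k}$. On $A_x$, (8) and (9) give
$$aJ(x)+a^2S/2\le C\big(U^2/D+Ur_TD\big)\le C(U/L_T)^{3/2}\le\tfrac18\log T,$$
provided that $c_1$ is small enough. By (10), $\mathbb P(A_{x,k})\ge T^{-1/8}\mathbb P(A_x)$. Summing over $x$ and $k$ yields $\sum_x\mathbb P(A_x)\le T^{-1/8}$.

Now let $Z$ increase to a dense set, so that $x^Z\to x^*$. Fatou's lemma gives
$$\mathbb P\{|u_l|<U\sigma_l\text{ for all }l\}\le T^{-1/8}.$$
By Proposition 1, with probability tending to one, $u_l>-U\sigma_l$ for all $l$. This proves the claim. □

## 4 Rate of Convergence

We first bound what an arbitrary algorithm can learn. We then prove the threshold, treat the logarithmic modulus, and compare the results with GPS-C.

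### 4.1 A Lower Bound for All Algorithms

Put $x_{n+1}=\hat x_n$. A level-$k$ cell $Q$ is *visited* if some $x_i$, $i\le n+1$, is at distance less than $2^{-k}$ from it. Every ancestor of a visited cell is visited. Let $\mathcal G_Q$ be generated by the increments of $X$ on $Q$ after time $k$.

**Lemma 6.** *The run of an algorithm, stopped when it first selects a point that visits $Q$, is independent of $\mathcal G_Q$. Consequently, if events $B_Q\in\mathcal G_Q$ have probability at most $p$, then*
$$\mathbb P\{B_Q\text{ occurs for some visited level-}k\text{ cell }Q\}\le3^d(n+1)p .$$

*Proof.* The stopped run observes $g$ only at distance at least $2^{-k}$ from $Q$. Independence follows from the scaling and finite range properties. The stopped run determines whether $Q$ is visited, so $\mathbb P(B_Q,\ Q\text{ visited})\le p\,\mathbb P(Q\text{ visited})$. Each point visits at most $3^d$ cells of a given level. □

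**Lemma 7.** *For every algorithm and all large integers $t$,*
$$\mathbb P\{Q_t^*\text{ is not visited},\ \min(R_n,E_n)\le\sigma_t/t\}\le Ct^{-1/2}.$$
*If $\lambda>0$, then also $\mathbb P\{E_n\le\eta\}\le C\eta\sqrt n$ for all $\eta>0$.*

*Proof.* Fix a level-$t$ cell $Q$. Let $\zeta$ be the integral against $\mathcal W$ of
$$2^{ds/2}\,\mathbf 1\{t\le s\le t+1,\ \operatorname{dist}(z,Q)\le2^{-t-1}\},$$
normalized to have variance one. Write $g=g'+\zeta f$, where $f(y)=\operatorname{Cov}(g(y),\zeta)$ and $g'$ is independent of $\zeta$. Since $\varphi\ge0$, the function $f$ equals its maximum $f_0\asymp\sigma_t$ throughout $Q$. It vanishes at distance at least $2^{-t}$ from $Q$.

Condition on $g'$, the noise and the algorithm's randomness. These determine whether $Q$ is visited. If it is not, they also determine $\hat g_n$ and $g(\hat x_n)$. The event $\{x^*\in Q\}$ has the form $\{\zeta\ge\zeta_0\}$, and on it $g^*=\max_Qg'+\zeta f_0$. Hence $\min(R_n,E_n)\le\sigma_t/t$ confines $\zeta$ to two intervals of length $C/t$.

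For $\zeta_0\le u\le z$ and $z\ge0$, the standard normal density at $u$ is at most $(1+z)\mathbb P\{\zeta\ge\zeta_0\}$. The contribution of $Q$ is therefore at most
$$C(1+z)t^{-1}\,\mathbb P\{x^*\in Q\}+e^{-z^2/2}.$$
Take $z=\sqrt{2(d+1)t}$ and sum over the $2^{dt}$ cells. This proves the first claim.

For the second claim, use the same decomposition with $t=0$, so that $f\equiv f_0$ on $\mathcal X$. Given $g'$ and the whole run, $\zeta f_0$ is normal with variance $(f_0^{-2}+n/\lambda^2)^{-1}$. So the conditional density of $g^*$ is at most $C\sqrt n$. □

Define
$$\tau_n=\Big(\frac{\log^3n}{(\log\log n)^2}\Big)^{1/(1-\beta)}.$$
Then $H_T\asymp\log n$ if and only if $T\asymp\tau_n$.

**Proposition 4.** *There are integers $t_n\asymp\tau_n$ such that, for every algorithm and every $\lambda\ge0$,*
$$\mathbb P\{\min(R_n,E_n)>\sigma_{t_n}/t_n\}\to1 .$$

*Proof.* Let $T$ be the least integer with $c_1H_T>3C_0\log n$. Apply Lemma 6 and (4) with $z=2\log n$. Except with probability $CT/n$, every visited cell at a level $k\in[T,2T]$ satisfies $V(Q)\le m_k+3C_0\sigma_k\log n$.

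On the other hand, $V(Q_k^*)\ge m_k+u_k$. By Proposition 3, with probability tending to one, some $Q_k^*$ in this range is not visited. Then $Q_{2T}^*$ is not visited either. Apply Lemma 7 with $t_n=2T$. □

### 4.2 The Threshold for Polynomial Rates

Suppose that the beam search takes $M\ge\sigma_T^{-2}\log^2n$ and stays within the budget $n$. Given $g$ and the past, each score is sub-Gaussian about $\bar g(Q)$, with variance proxy $(\|g\|_\infty^2+\lambda^2)/M$. A union bound over at most $n$ scores shows that, with probability tending to one,
$$\text{every score is within }\sigma_T\text{ of its cell average.} \tag{14}$$

**Proposition 5.** *If also $T\to\infty$ and $N\ge e^{C_1H_T}$, then with probability tending to one the best-scoring level-$T$ cell $P$ satisfies*
$$\bar g(P)\ge g^*-m_T-4\psi_T .$$

*Proof.* Let $k_0$ be the finite random level beyond which Lemma 4 and Proposition 2 hold and $2\sigma_k\le\psi_k$. With probability tending to one, $k_0\le T$ and $2^{dk_0}\le N$, so nothing is discarded up to level $k_0$.

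At a later level $k$, (14) and Proposition 2 show that any cell scoring at least as high as $Q_k^*$ has $\bar g(Q)\ge g^*-m_k-4\psi_k$. By Lemma 4(i), there are at most $N$ such cells, including $Q_k^*$. So $Q_k^*$ is kept at every level, and the claim follows at level $T$. □

Since $\hat x_n$ is uniform in $P$, the nonnegative variable $R_n$ has conditional mean $g^*-\bar g(P)$. On (14), we also have $E_n\le g^*-\bar g(P)+\sigma_T$. Thus both errors are $O_p(\sigma_TL_T^3)$.

**Theorem 1.** *Suppose that Assumption 1 holds with $0<\beta<1$.*

*(a) If $\beta>1/4$, the beam search can be tuned so that*
$$R_n+E_n=O_p\Big(n^{-1/2}\exp\big\{C(\log n)^{\frac{1-\beta}{3\beta}}(\log\log n)^{2/3}\big\}\Big)=O_p\big(n^{-1/2+o(1)}\big).$$
*If $\lambda>0$, no algorithm has $E_n=o_p(n^{-1/2})$.*

*(b) If $\beta\le1/4$, the beam search can be tuned so that $R_n+E_n=O_p(e^{-c\tau_n^\beta})$. Every algorithm, even when $\lambda=0$, satisfies*
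$$\mathbb P\{\min(R_n,E_n)\ge e^{-C\tau_n^\beta}\}\to1 .$$

*In particular, for either error, a polynomial rate is attainable if and only if $\beta>1/4$.*

*Proof.* Take $N=\lceil e^{C_1H_T}\rceil$ and $M=\lceil\sigma_T^{-2}\log^2n\rceil$. Let $T$ be the largest integer for which $2^dTNM\le n$. Then
$$2\log(1/\sigma_T)+C_1H_T=\log n+O(\log\log n).$$
The two terms on the left have orders $T^\beta$ and $T^{(1-\beta)/3}(\log T)^{2/3}$.

If $\beta>1/4$, the first term dominates. Then $T\asymp(\log n)^{1/\beta}$ and $\sigma_TL_T^3\le n^{-1/2}e^{CH_T}$. If $\beta\le1/4$, the second term dominates. Then $T\asymp\tau_n$ and $\sigma_TL_T^3\le e^{-c\tau_n^\beta}$. This proves the upper bounds.

The lower bounds are Lemma 7 and Proposition 4. Finally, $\tau_n^\beta=o(\log n)$ when $\beta\le1/4$. □

At the threshold, $\tau_n^{1/4}=\log n/(\log\log n)^{2/3}$. The polynomial rate fails there only because of the rare large lags in Proposition 3.

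### 4.3 The Logarithmic Modulus

Now let $\beta=0$, so that $\sigma_t=(1+t)^{-\theta}$. Powers of $T$ now affect the rate, and both bounds need refinement. The reason is that an algorithm which has lost $x^*$ can still collect most of the value available at finer scales. The next two lemmas quantify how much, and their proofs are in the Appendix.

The first is a field version of Proposition 2.6 of Pemantle (2009). We use it in the manner of his Theorem 3.4.

**Lemma 8.** *There is an integer $b\ge1$ with the following property. For a large integer $w$, put $K=bw^3$ and $\eta=w/K$. With probability at least $1-Ce^{-w}$, the bound of Lemma 2 holds with $z=w$, and each $x\in\mathcal X$ has an integer $k\in[1,K]$ with $X_k(x)<(\gamma-\eta)k$.*

**Lemma 9.** *Let $\beta=0$ and let $T$ be large. Put $L=L_T$ and $K=K(L)$. Fix a cell $P$ of level $t\ge T$. For a cell $Q\subset P$ of level $t+k$, $0\le k\le K$, put*
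$$F(Q)=\operatorname{av}_Q(g-g_t)-(m_t-m_{t+k}).$$
*There is a constant $C_2$ such that, for each fixed $C_3$, the following hold with probability at least $1-e^{-cL}$.*

*(i) Some nested chain of cells, one at each of these levels, satisfies $F\ge-C_2\sigma_tL$ throughout.*

*(ii) At each level, at most $e^{CL}$ cells satisfy $F\ge-C_3\sigma_tL$. Here $C$ may depend on $C_3$.*

**Theorem 2.** *Suppose that Assumption 1 holds with $\beta=0$, so that $1-\rho(\delta)\asymp|\log|\delta||^{-1-\epsilon}$. Every algorithm, even when $\lambda=0$, satisfies*
$$\mathbb P\{R_n\ge c(\log n)^{-2-3\epsilon/2}\}\to1 .$$
*A beam search with restarts attains*
$$R_n+E_n=O_p\big((\log n)^{-2-3\epsilon/2}(\log\log n)^{2+\epsilon}\big).$$

*Proof of the lower bound.* Let $w=\lceil2\log n\rceil$, with $K$ and $\eta$ as in Lemma 8. Let $T$ be the least integer with $L_T\ge Bw$, where $B\ge1$ is a large constant. Put $T'=T+\lceil L_T^3\rceil$. By Lemma 6, with probability tending to one, the rescaled conclusion of Lemma 8 holds in every visited cell of levels $T,\dots,T'$. This includes the cells that contain $x=\hat x_n$.

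Starting from $T$, we can therefore cover $[T,T']$ by consecutive integer intervals of length at most $K$, on each of which $X_\cdot(x)$ has average slope below $\gamma-\eta$. Within such an interval, the path exceeds the line of slope $\gamma-\eta$ from its left endpoint by at most $\eta K+A\log(2+K)+Aw\le3Aw$. After $T'$, we use the bound of Lemma 2 in the level-$T'$ cell. Together these give, for all $s\ge T$,
$$X_s(x)-X_T(x)\le\gamma(s-T)-\eta\,(\min\{s,T'\}-T)+A\log(2+s)+4Aw .$$
By (2) and (3),
$$g(x)\le\max g_T+m_T-c\,\sigma_TL_T^3/w^2+C\sigma_TL_T,$$
where $c$ and $C$ do not depend on $B$. Proposition 1 then gives $R_n\ge(cB^2-C)\sigma_TL_T$. For large $B$, this is at least $\sigma_TL_T\asymp(\log n)^{1-3\theta}=(\log n)^{-2-3\epsilon/2}$.

*Proof of the upper bound.* Take $N=\lfloor\sqrt n\rfloor$, and let $T$ be the largest integer with $e^{C_1H_T}\le N$. Then $T\asymp\tau_n$. Put $L=L_T$, $K=K(L)$ and $h=\lceil2\log_2n\rceil$. Notice that $L\asymp\log n/(\log\log n)^{2/3}$ and $K\asymp T$.

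Run the beam search to level $T$, and then repeat the following *stage*. Let $P$ be the best-scoring cell at the current level $j$. Choose a uniformly random cell $P^+\subset P$ of level $j+h$, and run the beam search from $P^+$ alone for $K$ levels.

Stop after the first stage that ends at a level $T'\ge T^{\theta/(\theta-1)}$, and report as in Step 3. Use $M=\lceil\sigma_{T'}^{-2}\log^2n\rceil$ throughout, so that (14) holds with $\sigma_{T'}$. Both $T'$ and $M$ are bounded by powers of $\log n$, so the budget is respected for large $n$.

We first bound the loss from choosing $P^+$. The ancestor $P^-$ of $P$ at level $j-h$ is visited. By Lemmas 1, 2 and 6 and by (5), the following hold except with probability $C/n$.

* For $s\in[j-h,j+h]$, the field $X_s-X_{j-h}$ on $P^-$ is bounded in absolute value by $C\log n$, and it has Lipschitz constant at most $L2^{j+h}$.
* Every level-$j$ cell $Q\subset P^-$ satisfies $|\operatorname{av}_Q(g-g_j)|\le\sigma_j\log n$.

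On $\mathcal L_{j-h}$, the field $g_{j-h}$ varies by at most $\sigma_j$ on $P$. Hence, by (3),
$$\min_{P^+}g_{j+h}\ge\bar g(P)-C\sigma_j\log n,\qquad\max_{P^+}g_{j+h}-\min_{P^+}g_{j+h}\le C\sigma_jL. \tag{15}$$

The probability that $P^+$ was visited before it was chosen is at most $3^dn2^{-dh}\le C/n$. By the independence in Lemma 6, the conclusion of Lemma 9 therefore holds in $P^+$, except with probability $C/n+e^{-cL}$.

By (14) and (15), any cell that scores at least as high as the chain cell of Lemma 9(i) has $F\ge-C_3\sigma_{j+h}L$, for a suitable constant $C_3$. There are at most $e^{CL}\le N$ such cells, so the chain survives. The best cell $P'$ at level $j'=j+h+K$ thus satisfies
$$\bar g(P')+m_{j'}\ge\bar g(P)+m_j-C\sigma_j\log n .$$

The number of stages is at most a power of $\log n$, so all of them succeed with probability tending to one. Their starting levels are at least $cT$ apart and $\theta>1$, so the corresponding values $\sigma_j$ sum to at most $C\sigma_T$. Also $m_{T'}\le C\sigma_T$. With Proposition 5, the final cell has average at least $g^*-C\sigma_T\log n$. Since $\sigma_T\asymp\tau_n^{-\theta}$, this gives the stated rate. □

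For the value error alone, Proposition 4 gives $E_n\ge(\log n)^{-6-3\epsilon/2}$ with probability tending to one. We have not determined the best exponent for $E_n$ when $\beta=0$.

### 4.4 The Rate of Convergence of the GPS-C Algorithm

The GPS-C sampling density is proportional to a probability of improvement. Because the algorithm caps the posterior mean and floors the posterior variance, this probability lies in $[p_0,1/2]$ for a constant $p_0>0$ (Wang et al. 2021, proof of Lemma 1). The density on $\mathcal X$ is therefore at most $1/(2p_0)$. So the following theorem covers GPS-C with exact acceptance–rejection sampling.

**Theorem 3.** *Suppose that Assumption 1 holds. Suppose also that an algorithm draws each $x_i$, using fresh randomness, from a history-dependent density bounded by a fixed constant. Then, with probability tending to one,*
$$E_n\ge\exp\{-C(\log n)^\beta\}\quad\text{if }0<\beta<1,\qquad E_n\ge c(\log n)^{-2-\epsilon/2}\quad\text{if }\beta=0 .$$

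*Proof.* Replace $\hat x_n$ by $x_1$, which does not affect $E_n$, and let $t=\lceil2\log_2n\rceil$. Given $g$, the cell $Q_t^*$ is visited with probability at most $Cn2^{-dt}\to0$. Lemma 7 then gives $E_n>\sigma_t/t$ with probability tending to one. □

By Theorems 1 and 2, such an algorithm is suboptimal for every prior in the family. For $1/4<\beta<1$ it has no polynomial rate, although $n^{-1/2+o(1)}$ is attainable.

## 5 Conclusions

We have studied the range between the convergence and rate assumptions of Wang et al. (2021) along an explicit family of stationary priors. In this family, polynomial rates persist well below Hölder regularity and disappear exactly at $\beta=1/4$. At the logarithmic modulus, the best optimality gap is $(\log n)^{-2-3\epsilon/2}$ up to a power of $\log\log n$.

Three questions remain. The first is whether the factor $(\log\log n)^{2+\epsilon}$ in Theorem 2 can be removed. The second is the best exponent for estimating the optimal value alone when $\beta=0$. The third is whether the threshold extends to all covariance functions with suitably regular spectral densities, since our proofs use the finite range of each scale.

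## References

Addario-Berry L, Maillard P (2020) The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning* 2:77–101.

Adler RJ, Taylor JE (2007) *Random Fields and Geometry* (Springer).

Allez R, Rhodes R, Vargas V (2013) Lognormal ⋆-scale invariant random measures. *Probability Theory and Related Fields* 155:751–788.

Bérard J, Gouéré JB (2010) Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics* 298:323–342.

Brunet E, Derrida B (1997) Shift in the velocity of a front due to a cutoff. *Physical Review E* 56:2597–2604.

Fang M, Zeitouni O (2012) Slowdown for time inhomogeneous branching Brownian motion. *Journal of Statistical Physics* 149:1–9.

Ferrari PL, Spohn H (2005) Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Annals of Probability* 33:1302–1325.

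Grill JB, Valko M, Munos R (2018) Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems* 31.

Grünewälder S, Audibert JY, Opper M, Shawe-Taylor J (2010) Regret bounds for Gaussian process bandit problems. *Proceedings of AISTATS*.

Kim J, Pollard D (1990) Cube root asymptotics. *Annals of Statistics* 18:191–219.

Legrand A, Maillard P (2024) Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. *arXiv:2402.04917*.

Maillard P, Zeitouni O (2016) Slowdown in branching Brownian motion with inhomogeneous variance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 52:1144–1160.

Pemantle R (2009) Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability* 19:1273–1291.

Scarlett J (2018) Tight regret bounds for Bayesian optimization in one dimension. *Proceedings of ICML*.

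Shi L, Ólafsson S (2000) Nested partitions method for global optimization. *Operations Research* 48:390–407.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proceedings of ICML*.

Wang X, Hong LJ, Jiang Z, Shen H (2021) Gaussian process based search for continuous optimization via simulation. Preprint.

Wang X, Hong LJ, Jiang Z, Shen H (2025) Gaussian process-based random search for continuous optimization via simulation. *Operations Research* 73:385–407.

Wang Z, Tan VYF, Scarlett J (2020) Tight regret bounds for noisy optimization of a Brownian motion. *arXiv:2001.09327*.

## Appendix

The Appendix contains the proofs of Lemmas 1–3, 8 and 9. Throughout, $B$ denotes a standard Brownian motion. Dudley's entropy bound and the Borell–TIS inequality are as in Adler and Taylor (2007, Theorems 1.3.3 and 2.1.1).

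### Proof of Lemma 1

Fix a level-$k$ cell and a coordinate $j$. The Gaussian field $2^{-k}\partial_jX_s(x)$, $s\le k$, has a variance $q(s)\le C$ that increases with $s$. Its canonical metric is at most $C2^k|x-y|+|q(s)-q(s')|^{1/2}$. By Dudley's bound, the expected supremum of its absolute value is at most $C$. The Borell–TIS inequality, with a union bound over cells and coordinates, proves the first claim.

Since $r_s\to0$, we have $\sigma_s\le C\sigma_k2^{(k-s)/2}$ for $s\le k$. The same estimates therefore apply to $\sigma_k^{-1}2^{-k}\partial_jg_s(x)$. □

### Proof of Lemma 2

By symmetry, it suffices to bound $X$ from above. Consider $s\in[k-1,k]$, and apply Lemma 1 with $k+z$ in place of $z$. Except with probability $C2^{dk}e^{-c(k+z)^2}$, a fixed net of $C(k+z)^d2^{dk}$ points approximates all the fields $X_s$ to within $1$.

At each point of the net, Doob's inequality gives
$$\mathbb P\Big\{\sup_{s\le k}B_s\ge\gamma(k-1)+y\Big\}\le C2^{-dk}e^{-\gamma y}.$$
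Take $y=A\log(1+k)+Az-1$, and sum over the net and over $k$. For large $A$, the total failure probability is at most $Ce^{-z}$. □

### Proof of Lemma 3

Let $\ell=\lceil L^3\rceil$ and
$$I=\int_{\mathcal X}e^{\gamma X_\ell(x)-\gamma^2\ell/2}\,\mathbf 1\{|X_s(x)-\gamma s|\le L\text{ for all }s\le\ell\}\,dx .$$
By Girsanov's theorem and the Brownian small-ball estimate,
$$\mathbb EI=\mathbb P\Big\{\sup_{s\le\ell}|B_s|\le L\Big\}\ge e^{-CL}.$$

For two points $x,y$, put $s=\min\{\ell,\log_2(1/|x-y|)\}$. Their increments after time $s$ are independent. Drop every constraint except $X_s(y)\le\gamma s+L$. The expected product of the two integrands is then at most $e^{\gamma^2s/2+\gamma L}=2^{ds}e^{\gamma L}$. Integration gives $\mathbb EI^2\le C\ell e^{\gamma L}$. Hence $\mathbb P\{I>0\}\ge(\mathbb EI)^2/\mathbb EI^2\ge e^{-C_4L}$.

Choose an integer $w\asymp L$ with $2^{d(w-1)}\ge e^{(C_4+1)L}$. Put $k=w+\ell$ and $K(L)=k+w$. There are $2^{d(w-1)}$ level-$w$ cells at mutual distance at least $2^{-w}$. Except with probability $\exp(-e^L)$, the rescaled event $\{I>0\}$ occurs in one of them.

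By Lemma 2, $X_s\ge-CL$ on $\mathcal X$ for all $s\le w$, except with probability $Ce^{-L}$. Thus some point satisfies $X_s\ge\gamma s-CL$ for all $s\le k$. By Lemma 1 with $z=k$, the same bound holds, with an extra loss of $1$, on a whole level-$K(L)$ cell.

Choose the first such cell, which is an $\mathcal F_k$-measurable choice. One more application of Lemma 2, in its level-$k$ ancestor, covers the last $w$ units of time. □

### Proof of Lemma 8

Assume that the bound of Lemma 2 holds with $z=w$. If some $x$ has $X_k(x)\ge(\gamma-\eta)k$ for all $k\le K$, then for large $w$ it satisfies $|X_k(x)-\gamma k|\le2Aw$ for all these $k$.

Apply Lemma 1 with $z=K$. Except with probability $Ce^{-w}$, a point in a fixed net of size $CK^d2^{dK}$ then satisfies the same bounds with $3Aw$. By Girsanov's theorem, a given point does so with probability at most
$$2^{-dK}e^{3\gamma Aw}\,\mathbb P\{|B_k|\le3Aw\text{ for all }k\le K\}.$$
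The last event requires $bw$ independent increments of duration $w^2$ to lie in $[-6Aw,6Aw]$. Its probability is therefore at most $e^{-cbw}$, where $c$ does not depend on $b$. For large $b$, the union bound over the net is at most $Ce^{-w}$. □

### Proof of Lemma 9

Rescale $P$ to $\mathcal X$, and write $X$ for the rescaled increments after time $t$. Since $K\le CT\le Ct$, we have $\sigma_{t+k}\ge c\sigma_t$ for all $k\le K$.

(i) Lemma 3 provides a point $x$ with $X_s(x)\ge\gamma s-CL$ for all $s\le K$. Let $k'=\max\{0,k-\lceil\log_2K\rceil\}$. Call a level-$k$ cell *promising* if $X_s\ge\gamma s-CL-1$ on it for all $s\le k'$. By Lemma 1 with $z=K$, all cells that contain $x$ are promising, except with probability $Ce^{-L}$. By (3), a promising cell satisfies
$$F(Q)\ge-C\sigma_tL+\operatorname{av}_Q(g-g_{t+k'}).$$

A Chernoff bound for $X_{k'}$ at the cell centers shows that the expected number of promising level-$k$ cells is at most $2^{d(k-k')}e^{CL}\le e^{C'L}$. The last average is independent of whether $Q$ is promising. By (5), its variance is at most $C\sigma_t^2\log K$. So the probability that it falls below $-\sigma_tL$ for some promising cell, at some level, is at most $(K+1)\exp\{C'L-cL^2/\log K\}$. This proves (i).

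(ii) By Lemma 2, $X_s\le\gamma s+CL$ on $\mathcal X$ for all $s\le K$, except with probability $Ce^{-L}$. Insert this bound in the integral in (3). The inequality $F(Q)\ge-C_3\sigma_tL$ then implies
$$\operatorname{av}_QX_k+\sigma_{t+k}^{-1}\operatorname{av}_Q(g-g_{t+k})\ge\gamma k-CL .$$
By (5), the left side is centered normal with variance at most $k+C$. The Chernoff bound with parameter $\gamma$ bounds the probability of this inequality by $2^{-dk}e^{CL}$. Thus the expected number of cells that satisfy it is at most $e^{CL}$ at each level. Markov's inequality and a union bound over $k\le K$ prove (ii). □
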